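# pFedLP: Personalized Federated Learning Without Smoothness via Locally Learned Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with partial model personalization trains shared parameters jointly and leaves personal parameters on the clients. The convergence theorem of pFedSAM, like sharper results for the same problem, requires Lipschitz gradients. This excludes ReLU networks and even the sharpness-aware objective itself. This paper allows gradients to jump and proposes pFedLP, in which local steps learn where to evaluate the gradient. We prove a $T^{-1/2}$ rate for a Goldstein stationarity measure that is equivalent to the pFedSAM measure on smooth losses. A lower bound for all randomized algorithms matches every coefficient of the leading term, except for one logarithm in a high-noise regime. For $G$-Lipschitz losses with uniform gradient diversity $\bar\delta$ and $\tau$ local steps, the optimal number of rounds to reach a $(\rho,\varepsilon)$-stationary point is of order $(\bar\delta^2+G^2/\tau)\rho^{-1}\varepsilon^{-3}$. This improves the standard bound $G^2\rho^{-1}\varepsilon^{-3}$.

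## 1 Introduction

Federated learning (FL) lets many clients train a model without pooling their data. When their distributions differ, it is common to share a feature extractor $\phi$ and keep a personal head $h_i$ on each client. The paper *pFedSAM: Secure Federated Learning Against Backdoor Attacks via Personalized Sharpness-Aware Minimization* combines this design with sharpness-aware minimization (SAM). Its Theorem 1 bounds a weighted average of squared gradient norms over $T$ rounds by

$$
\sqrt{\frac{\Delta F_0\,\Omega_1^2}{T}}+\mathcal O(T^{-2/3}),\qquad
\Omega_1^2=\frac{\sigma_h^2(r+\chi^2(1-r))}{L_h}+\frac{\sigma_\phi^2+(1-r)\delta^2}{L_\phi}. \tag{1}
$$

Here $\Delta F_0$ is the initial gap, $r$ the sampling ratio, $\sigma_\phi,\sigma_h$ the noise levels, $\delta$ the gradient diversity, and $L_\phi,L_h,\chi$ smoothness constants.

Two difficulties limit this guarantee. First, it needs an additional term of order $L_\phi\rho^2$ at a fixed SAM radius $\rho$, as the examples of Si and Yun (2023) suggest. Give every client the $L_\phi$-smooth loss $4L_\phi\rho^2\pi^{-2}\sin(\pi\phi/(2\rho))$, with exact gradients and $\phi^0=0$. The gradient at the perturbed point $\rho$ vanishes, so pFedSAM remains at a point whose gradient is $2L_\phi\rho/\pi$.

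Second, it assumes Lipschitz gradients. Chen et al. (2023) improve (1) but keep this assumption. Methods that dispense with it (Cutkosky et al., 2023; Sahinoglu and Shahrampour, 2024) communicate after every step when run across clients, so their round bounds gain nothing from local training.

This paper removes the assumption and determines what local training can then achieve. The contributions are as follows.

- We propose pFedLP. A sampled client uses no more gradient evaluations per round than in pFedSAM and exchanges a constant number of vectors.
- We prove convergence when both partial gradients may jump, with no cross-smoothness. The cost of jumps common to all clients is divided by the number of local steps. Without jumps, the bound implies the rate (1), with linear speedup and no $\chi$ or $\delta$ in the leading term.
- We prove a matching lower bound, up to the logarithm mentioned above. Jumps that differ between clients cannot be overcome by more local steps or more participants.

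## 2 Background and Related Works

### 2.1 Personalized Federated Learning

With $N$ clients and $H=(h_1,\dots,h_N)$, the problem is

$$
\min_{\phi,H}\ F(\phi,H)=\frac1N\sum_{i=1}^N F_i(\phi,h_i).
$$

Each round samples $m=rN$ distinct clients uniformly, independently of the past. We assume $F\ge F^*$ and put $\Delta F_0=F(\phi^0,H^0)-F^*>0$.

Pillutla et al. (2022) prove a bound of the form (1) for FedAlt, which has no SAM step. For FedAvg-P with $\tau$ local steps, Chen et al. (2023) reduce the effective variance to $r\sigma_h^2/\tau+\sigma_\phi^2/(m\tau)+(1-r)\delta^2/m$, measured against the largest smoothness constant. Their Scaffold-P also removes $\delta$. These speedups are therefore known for smooth losses, and the advance here concerns losses with jumps.

### 2.2 Nonsmooth Nonconvex Optimization

A small gradient is too much to ask of a function such as $|x|$. The standard substitute uses the Goldstein subdifferential (Goldstein, 1977; Zhang et al., 2020),

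$$
\partial_\rho f(x)=\overline{\mathrm{conv}}\{\nabla f(y):\|y-x\|\le\rho\}.
$$

A point is $(\rho,\varepsilon)$-stationary if $\mathrm{dist}(0,\partial_\rho f(x))\le\varepsilon$. Cutkosky et al. (2023) find one with $O(\Delta F_0G^2\rho^{-1}\varepsilon^{-3})$ stochastic gradients and show this is optimal for noisy oracles. Sahinoglu and Shahrampour (2024) obtain the same exponents on networks. We know of no earlier dimension-free round bound in this setting in which local steps replace $G^2$ by a heterogeneity parameter.

In the spirit of Zhang and Cutkosky (2024), we charge for the radius:

$$
\mathcal G_L(f,x)=\inf_{\rho\ge0}\left\{\mathrm{dist}(0,\partial_\rho f(x))^2+L^2\rho^2\right\}.
$$

If $\mathcal G_{\varepsilon/\rho}(f,x)<\varepsilon^2$, then $x$ is $(\rho,\varepsilon)$-stationary. If $f$ is $L$-smooth, every element of $\partial_\rho f(x)$ is within $L\rho$ of $\nabla f(x)$, and hence

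$$
\tfrac12\|\nabla f(x)\|^2\le\mathcal G_L(f,x)\le\|\nabla f(x)\|^2. \tag{2}
$$

## 3 pFedLP: Federated Learning with Locally Learned Perturbations

### 3.1 pFedLP Algorithm

Training proceeds in epochs, each of which updates one block. The model $(\phi^t,H^t)$ of round $t$ is the model at the start of the current epoch. All random choices and gradient samples are fresh.

---

**Algorithm 1** pFedLP

**Input:** $\phi^0,H^0$, local budgets $\tau_\phi,\tau_h$, scales $L_\phi,L_h$, an integer $K$, and a switch $\theta\in\{0,1\}$.

Repeatedly run a shared epoch with probability $1-r/2$, and a personal epoch otherwise.

**Shared epoch** ($3K$ rounds, $H$ fixed). Put $\tau=\tau_\phi$, $\eta=1/(L_\phi K)$, $x_0=\phi$ and $v_0=0$.

1. For $K$ rounds, each client sampled for the first time reports $c_i$, an average of $\tau$ stochastic gradients at $x_0$. Unsampled clients have $c_i=0$. Let $\bar c=N^{-1}\sum_i c_i$. A *corrected gradient* of client $i$ is $\widetilde\nabla_\phi F_i(\cdot,h_i)-c_i+\bar c$.
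2. For $k=0,\dots,K-1$, run the following two rounds. A client's *segment estimate* is its average of $\tau$ corrected gradients at independent uniform points of $[x_k,x_{k+1}]$.
   - *Proposal.* If $\theta=0$, put $x_{k+1}=x_k-\eta v_k$ and $\bar g_k=p_k=0$. If $\theta=1$, a uniformly chosen sampled client $i_k$ starts from $w_{k,0}=0$. For $s=0,\dots,\tau-1$, it draws $u_{k,s}\sim\mathrm{Unif}[0,1]$, computes a corrected gradient $g_{k,s}$ at $y_{k,s}$, and updates $w$:
   $$
   y_{k,s}=x_k-\eta u_{k,s}(v_k+w_{k,s}),\qquad
   w_{k,s+1}=w_{k,s}+\frac1\tau\Big(\frac{16}{K}g_{k,s}-w_{k,s}\Big).
   $$
   It draws $s_k$ uniformly from $\{0,\dots,\tau-1\}$ and sets $x_{k+1}=x_k-\eta(v_k+w_{k,s_k})$. It reports this point, $\bar g_k=\tau^{-1}\sum_s g_{k,s}$, and its segment estimate $p_k$.
   - *Measurement.* The server averages the segment estimates of a new sample of clients to get $q_k$. It sets
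   $$
   z_k=q_k+\bar g_k-p_k,\qquad v_{k+1}=v_k+(z_k-v_k)/K.
   $$
3. Set $\phi=x_K$.

**Personal epoch** ($\lceil3K/r\rceil$ rounds, $\phi$ fixed). Put $K'=K\tau_h$. Client $i$ starts from $x_0=h_i$ and $v_0=0$. At each of its first $K$ visits it performs $\tau_h$ steps

$$
x_{k+1}=x_k-v_k/(L_hK'),\qquad v_{k+1}=v_k+(z_k-v_k)/K',
$$

where $z_k$ is a stochastic gradient of $F_i(\phi,\cdot)$ at a uniform point of $[x_k,x_{k+1}]$. It sets $h_i=x_{K'}$ if it finishes, and otherwise keeps $h_i$.

---

As in SAM, the proposing client evaluates gradients at perturbations of a base point. Here the perturbation is learned over the local steps. The extra descent it produces pays for the part of the server's error that this client can predict.

Random points on a segment, combined with momentum, come from Zhang et al. (2020), Cutkosky et al. (2023) and Zhang and Cutkosky (2024). The corrections $c_i$ follow Karimireddy et al. (2020), and the random choice of block follows Nesterov (2012). Local work by a single client appears in Murata and Suzuki (2021). The inner loop is related to gradient sliding (Lan, 2016) and to expected variational inequalities (B. H. Zhang et al., 2025).

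### 3.2 Convergence Properties of pFedLP

Throughout, a *gradient* of $f$ is a specified Borel field satisfying

$$
f(y)-f(x)=\int_0^1\langle\nabla f(x+u(y-x)),\,y-x\rangle\,du\quad\text{for all }x,y. \tag{3}
$$

Gradients of $C^1$ functions have this property. So does backpropagation through ReLU networks (Bolte and Pauwels, 2021).

**Assumption 1** (Bounded Jumps). *Each $F_i$ has partial gradients in the sense of (3). For some $L_\phi,L_h>0$, $G_\phi,G_h\ge0$ and all arguments,*

$$
\begin{aligned}
\|\nabla_\phi F_i(\phi,h)-\nabla_\phi F_i(\phi',h)\|&\le G_\phi+L_\phi\|\phi-\phi'\|,\\
\|\nabla_h F_i(\phi,h)-\nabla_h F_i(\phi,h')\|&\le G_h+L_h\|h-h'\|.
\end{aligned}
$$

Let $d_i(\phi,H)=\nabla_\phi F_i(\phi,h_i)-\nabla_\phi F(\phi,H)$. The *jump diversity* $\zeta\in[0,2G_\phi]$ is any constant such that

$$
\|d_i(\phi,H)-d_i(\phi',H)\|\le\zeta+2L_\phi\|\phi-\phi'\|\quad\text{for all }i,\phi,\phi',H. \tag{4}
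$$

This adds no assumption, because $\zeta=2G_\phi$ always works.

**Assumption 2** (Bounded Variance). *Given the past, fresh stochastic partial gradients are independent and unbiased. Their variances are at most $\sigma_\phi^2$ and $\sigma_h^2$.*

**Assumption 3** (Partial Gradient Diversity). *For all $\phi,H$, we have $N^{-1}\sum_i\|d_i(\phi,H)\|^2\le\delta^2$.*

Assumptions 2 and 3 are those of pFedSAM. Assumption 1, a blockwise form of the condition of Lan (2012), covers three cases.

- The smooth losses of pFedSAM have $G_\phi=G_h=0$.
- Losses with gradients bounded by $G$ have $G_\phi=G_h=2G$, with $L_\phi,L_h$ arbitrary.
- The exact SAM loss $\max_{\|\epsilon\|\le\rho}F_i(\phi+\epsilon,h)$ of a smooth $F_i$ has $G_\phi=2L_\phi\rho$ and $G_h=2L_{h\phi}\rho$. Here $L_{h\phi}$ is the Lipschitz constant of $\nabla_hF_i$ in $\phi$. The gradient is taken at an inner maximizer, which the client must be able to compute.

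Define

$$
\mathcal M(\phi,H)=\frac{\mathcal G_{L_\phi}(F(\cdot,H),\phi)}{L_\phi}
+\frac{r}{NL_h}\sum_i\mathcal G_{L_h}(F_i(\phi,\cdot),h_i).
$$

By (2), on smooth losses this is within a factor of two of the pFedSAM measure $\Delta_\phi/L_\phi+r\Delta_h/L_h$. Below, $c,C,K_0$ are positive absolute constants, and $\lesssim$ hides absolute constants only.

**Theorem 1** (Convergence of Algorithm 1). *Let Assumptions 1–3 hold. Take $\theta=1$ if $\sigma_\phi^2/\tau_\phi<G_\phi^2$, and $\theta=0$ otherwise. For $K_0\le K\le T$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\mathcal M(\phi^t,H^t)\lesssim\frac{K\Delta F_0}{T}+\frac{\Omega^2}{K}+\frac{R_K}{L_\phi}, \tag{5}
$$

*where*

$$
\Omega^2=\frac{r(G_h^2+\sigma_h^2)}{L_h\tau_h}
+\frac1{L_\phi}\left(\frac{\sigma_\phi^2}{m\tau_\phi}+\zeta^2+\frac{G_\phi^2}{\tau_\phi}+\min\Big\{G_\phi^2,\frac{\sigma_\phi^2}{\tau_\phi}\Big\}\right), \tag{6}
$$

$$
R_K=\Big(\theta+\frac1m\Big)\frac{(1-r)^K(\delta^2+G_\phi^2)}{K}+\theta\,\frac{G_\phi^2+\sigma_\phi^2}{K^3}.
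$$

*In particular, if $\Omega>0$ and $T$ is large, the choice $K=\lceil\sqrt{T\Omega^2/\Delta F_0}\,\rceil$ gives*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\mathcal M(\phi^t,H^t)\le C\sqrt{\frac{\Delta F_0\Omega^2}{T}}+\mathcal O\Big(\frac1T\Big).
$$

As in (1), $\mathcal O$ hides problem constants.

For smooth losses,

$$
\Omega^2=\frac{r\sigma_h^2}{L_h\tau_h}+\frac{\sigma_\phi^2}{L_\phi m\tau_\phi}\le\Omega_1^2.
$$

Using $(1-r)^K\le1-r$ in (5) and optimizing $K$ also recovers the FedAvg-P rate, including when $\Omega=0$.

The measure $\mathcal M$ tests the two blocks separately. Suppose $G_h=0$ and $\nabla_hF_i$ is $L_{h\phi}$-Lipschitz in $\phi$. Averaging over a $\phi$-ball of radius $\rho$ then changes each head gradient by at most $L_{h\phi}\rho$, so joint Goldstein stationarity follows. For general nonsmooth coupling, the guarantee is only blockwise.

## 4 Lower Bounds

Consider any randomized algorithm defined in every dimension. In each round, a sampled client may make $2\tau_\phi$ shared and $\tau_h$ personal gradient queries at arbitrary, adaptively chosen points. Clients communicate only between rounds, with no limit on message size or memory. The output $(\hat\phi,\hat H)$ may use all collected information.

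**Theorem 2** (Optimality of the Leading Term). *Fix the problem parameters, with $N\ge2$ and $\zeta\le2\min\{G_\phi,\delta\}$. Obtain $\underline\Omega^2$ from (6) by replacing $G_\phi^2$ inside the minimum with $G_\phi^2/\log(3m)$. For all sufficiently large $T$, every $T$-round algorithm has an instance satisfying Assumptions 1–3 and (4), with initial gap at most $\Delta F_0$, on which*

$$
\mathbb E\mathcal M(\hat\phi,\hat H)\ge c\sqrt{\Delta F_0\,\underline\Omega^2/T}.
$$

The leading terms differ by a factor of at most $O(\sqrt{\log(3m)})$. They agree up to a constant when $G_\phi=0$, when $\sigma_\phi\le G_\phi$, or when $\sigma_\phi^2/\tau_\phi\le G_\phi^2/\log(3m)$.

**Corollary 1** (Lipschitz Losses). *Let $N\ge2$, with no personal parameters. Suppose that $\mathbb E\|\widetilde\nabla F_i\|^2\le G^2$ and $\|\nabla F_i-\nabla F\|\le\bar\delta\le2G$ everywhere, with $G>0$. For fixed $\rho>0$ and all sufficiently small $\varepsilon$, the optimal number of rounds for finding a $(\rho,\varepsilon)$-stationary point with probability $3/4$ is*

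$$
\Theta\left(\frac{\Delta F_0}{\rho\varepsilon^3}\Big(\bar\delta^2+\frac{G^2}{\tau_\phi}\Big)\right).
$$

*The lower bound holds even with exact gradients and full participation.*

The construction adapts the smooth chain and random rotation of Carmon et al. (2020). It also uses the odd–even split of Arjevani and Shamir (2015) and the noisy chains of Arjevani et al. (2023) and Woodworth et al. (2021). Local modifications that conceal a descent direction appear in Jordan et al. (2023). Our modification has arbitrarily small amplitude. It forces a large block to be discovered one coordinate at a time, while keeping every nearby convex combination of gradients large.

## 5 Conclusion

The pFedSAM rate can be attained, and sharpened, without Lipschitz gradients. Local steps reduce the cost of common jumps at the optimal rate, while jump diversity imposes an unavoidable communication cost. Like the theorem it extends, this analysis concerns benign clients and makes no claim about backdoors. It leaves open the remaining logarithm, the optimal lower-order terms, and joint stationarity under general nonsmooth coupling.

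## A Convergence Analysis of pFedLP

### A.1 Notation

In a shared epoch, write $f_i=F_i(\cdot,h_i)$ and $f=N^{-1}\sum_i f_i$, and drop the subscript $\phi$ from the constants. The bias of a corrected gradient is

$$
D_i(y)=\nabla f_i(y)-c_i+\bar c-\nabla f(y),\qquad \sum_iD_i(y)=0.
$$

The symbol $\operatorname{av}$ averages over the indicated indices, with $0\le k<K$ and $0\le s<\tau$.

### A.2 Useful Lemmas

**Lemma 1** (Averaging filter). *Let $b_0=0$ and $b_{j+1}=b_j+(a_j-b_j)/n$. With averages over $0\le j<n$,*

$$
\operatorname{av}\langle a_j,b_j\rangle\ge\frac14\|\operatorname{av}a_j\|^2+\frac12\operatorname{av}\|b_j\|^2-\frac2n\operatorname{av}\|a_j\|^2.
$$

*Proof.* Expanding $\|b_{j+1}\|^2$ and summing gives

$$
\operatorname{av}\langle a_j,b_j\rangle=\frac12\|b_n\|^2+\operatorname{av}\|b_j\|^2-\frac1{2n}\operatorname{av}\|a_j-b_j\|^2.
$$

The recursion gives $\operatorname{av}a_j=b_n+\operatorname{av}b_j$, so $\|\operatorname{av}a_j\|^2\le2\|b_n\|^2+2\operatorname{av}\|b_j\|^2$.

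By convexity, $\|b_{j+1}\|^2\le(1-1/n)\|b_j\|^2+\|a_j\|^2/n$. Summing yields $\operatorname{av}\|b_j\|^2\le\operatorname{av}\|a_j\|^2$, and hence $\operatorname{av}\|a_j-b_j\|^2\le4\operatorname{av}\|a_j\|^2$. Substitute both bounds into the identity. ∎

**Lemma 2** (Descent in a shared epoch). *Put $V_0=G^2+\sigma^2/(m\tau)$ and $V_1=\zeta^2+(G^2+\sigma^2)/\tau$. For either value of $\theta$ and $K\ge K_0$, conditionally on the starting model,*

$$
\mathbb Ef(x_K)\le f(x_0)-\frac cL\mathcal G_L(f,x_0)+\frac CL\Big(\frac{V_\theta}{K}+R_K\Big).
$$

*Proof.* Dividing the losses by $L$, we may assume $L=1$ and $\eta=1/K$. Gradients grow at most linearly and there are finitely many steps, so all second moments below are finite.

**Step 1: a Goldstein subgradient.** Let $\nu_k$ be the mean of $\nabla f$ over $[x_k,x_{k+1}]$. For $\theta=1$, put $\mu_k=\operatorname{av}_s\nabla f(y_{k,s})$. For $\theta=0$, put $\mu_k=\nu_k$ and take all $w$ to be zero. Define

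$$
\bar\mu=\operatorname{av}_k\mu_k,\qquad
\varrho=\operatorname{av}_k\|v_k+w_{k,s_k}\|+\frac1K\max_{k,s}\|v_k+w_{k,s}\|.
$$

All segments and query points lie within distance $\varrho$ of $x_0$. Thus $\bar\mu\in\partial_\varrho f(x_0)$, and

$$
\mathcal G_1(f,x_0)\le X:=\mathbb E\big[\|\bar\mu\|^2+\varrho^2\big].
$$

For every $y$ in this ball, Assumption 1 and (4) give the pathwise bounds

$$
\|\nabla f(y)\|\le\|\bar\mu\|+G+2\varrho,\qquad
\|D_i(y)\|\le\|D_i(x_0)\|+\zeta+2\varrho. \tag{7}
$$

**Step 2: second moments.** Put $V=V_1+(1-r)^K(\delta^2+G^2)+X$.

The vectors $D_i(x_0)$ are the vectors $\nabla f_i(x_0)-c_i$ minus their mean. A client misses the first $K$ rounds with probability $(1-r)^K$. Therefore

$$
\mathbb E\frac1N\sum_i\|D_i(x_0)\|^2\le\frac{\sigma^2}{\tau}+(1-r)^K\big(\delta^2+\|\nabla f(x_0)\|^2\big)\lesssim V, \tag{8}
$$

where the last step uses (7).

Condition on everything up to the choice of $x_{k+1}$. The segment estimate of client $i$ has mean $\nu_k$ plus the segment mean of $D_i$. Its variance is at most $\big(\sigma^2+(G+\|x_{k+1}-x_k\|)^2\big)/\tau$.

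The biases sum to zero, and sampling without replacement has no more variance than sampling with replacement. Thus $q_k$ has conditional mean $\nu_k$, and (7)–(8) give

$$
\mathbb E\|q_k-\nu_k\|^2\lesssim V/m. \tag{9}
$$

Now let $\theta=1$. The client $i_k$ is uniform and independent of the corrections. Hence (7)–(8) also give

$$
\mathbb E\|D_{i_k}(y_{k,s})\|^2\lesssim V,\qquad
\mathbb E\|p_k-\nu_k\|^2\lesssim V,\qquad
\mathbb E\|g_{k,s}\|^2\lesssim G^2+\sigma^2+V. \tag{10}
$$

The vector $\bar g_k-\mu_k$ equals $\operatorname{av}_sD_{i_k}(y_{k,s})$ plus an average of $\tau$ martingale differences of variance at most $\sigma^2$. Its second moment is therefore $\lesssim V$. Since $z_k-\bar g_k=q_k-p_k$, we obtain

$$
\mathbb E\|z_k-\bar g_k\|^2+\mathbb E\|z_k-\mu_k\|^2\lesssim V. \tag{11}
$$

Let $\mathbb E_k$ condition on the history before step $k$. The index $s_k$ is uniform and independent of the inner loop, while $u_{k,s}$ is independent of $i_k$ and $w_{k,s}$. Consequently $\mathbb E_k\nu_k=\mathbb E_k\mu_k$ and $\mathbb E_kp_k=\mathbb E_k\bar g_k$. For both values of $\theta$, it follows that

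$$
\mathbb E_k[z_k-\mu_k]=0. \tag{12}
$$

**Step 3: descent.** Write $\bar z=\operatorname{av}_kz_k$ and define

$$
A=f(x_0)-\mathbb Ef(x_K),\qquad
W=\mathbb E\Big[\frac14\|\bar z\|^2+\frac12\operatorname{av}_k\|v_k\|^2+\frac K{64}\operatorname{av}_{k,s}\|w_{k,s}\|^2\Big].
$$

For $\theta=1$, identity (3), the same independence, and (12) give

$$
\begin{aligned}
A&=\mathbb E\operatorname{av}_{k,s}\langle\nabla f(y_{k,s}),v_k+w_{k,s}\rangle\\
&=\mathbb E\operatorname{av}_k\langle z_k,v_k\rangle+\mathbb E\operatorname{av}_{k,s}\langle g_{k,s}-D_{i_k}(y_{k,s}),w_{k,s}\rangle.
\end{aligned}
$$

Lemma 1 for the server gives

$$
\operatorname{av}_k\langle z_k,v_k\rangle\ge\frac14\|\bar z\|^2+\frac12\operatorname{av}_k\|v_k\|^2-\frac4K\operatorname{av}_k\big(\|\bar g_k\|^2+\|z_k-\bar g_k\|^2\big).
$$

Lemma 1 for the client, with inputs $16g_{k,s}/K$, gives

$$
\operatorname{av}_s\langle g_{k,s},w_{k,s}\rangle\ge\frac4K\|\bar g_k\|^2+\frac K{32}\operatorname{av}_s\|w_{k,s}\|^2-\frac{32}{K\tau}\operatorname{av}_s\|g_{k,s}\|^2.
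$$

The terms in $\|\bar g_k\|^2$ cancel. This is what removes the undivided $G^2$. Using $\langle D,w\rangle\le\frac{16}K\|D\|^2+\frac K{64}\|w\|^2$ and (10)–(11), we conclude that

$$
W\le A+CV'/K,\qquad \mathbb E\|z_k-\mu_k\|^2\lesssim V', \tag{13}
$$

with $V'=V$.

For $\theta=0$, put $V'=V/m+G^2+X$. Then $A=\mathbb E\operatorname{av}_k\langle z_k,v_k\rangle$, and (7) and (9) give $\mathbb E\|z_k\|^2\lesssim V'$. Lemma 1 and (9) again yield (13).

**Step 4: bounding $X$.** By (12)–(13), $\mathbb E\|\bar z-\bar\mu\|^2\lesssim V'/K$. Hence $\mathbb E\|\bar\mu\|^2\lesssim W+V'/K$.

For the radius,

$$
\varrho\le2\operatorname{av}_k\|v_k\|+\operatorname{av}_k\|w_{k,s_k}\|+K^{-1}\max_{k,s}\|w_{k,s}\|.
$$

The first two terms have second moment $\lesssim W$. If $\theta=1$, the inner recursion gives $\|w_{k,s}\|\le(16/K)\operatorname{av}_{s'}\|g_{k,s'}\|$. The square of the third term is thus at most $256K^{-3}\operatorname{av}_{k,s}\|g_{k,s}\|^2$. By (10),

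$$
X\lesssim W+V'/K+\theta(G^2+\sigma^2)/K^3.
$$

Insert (13) and the definition of $V'$, using $\zeta\le2G$ when $\theta=0$. For absolute constants $C_1,C_2$,

$$
X\le C_1A+C_2\big(V_\theta/K+R_K+X/K\big).
$$

Take $K_0\ge\max\{2,2C_2\}$, absorb the last term, and use $X\ge\mathcal G_1(f,x_0)$. ∎

**Lemma 3** (Descent in a personal epoch). *For $K\ge K_0$, the new head $h_i^+$ satisfies*

$$
\mathbb EF_i(\phi,h_i^+)\le F_i(\phi,h_i)-\frac c{L_h}\mathcal G_{L_h}(F_i(\phi,\cdot),h_i)+\frac{C(G_h^2+\sigma_h^2)}{L_hK\tau_h}.
$$

*Proof.* A completed run is the process of Lemma 2 with one client, $\tau=1$, $\theta=0$ and $K\tau_h$ steps. In that case the correction cancels and the remainder is zero.

The number of visits is binomial with mean at least $3K$. By Chebyshev's inequality, it is below $K$ with probability at most $3/(4K)\le1/2$. Completion is independent of the gradient samples and segment points. Multiplying the expected change from Lemma 2 by the completion probability proves the claim. ∎

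### A.3 Detailed Proof

*Proof of Theorem 1.* Complete the last epoch for the purpose of analysis. Let epoch $j$ have starting time $t_j$, length $\ell_j$, initial objective $F^{(j)}$ and initial measure $\mathcal M_j$.

The choice of $\theta$ ensures $V_\theta\le L_\phi\Omega^2$. Averaging Lemmas 2 and 3 over the epoch type gives, conditionally on the past,

$$
\mathbb E_jF^{(j+1)}\le F^{(j)}-c\mathcal M_j+C\big(\Omega^2/K+R_K/L_\phi\big).
$$

The event $t_j<T$ is determined before epoch $j$. It occurs for at most $\lceil T/(3K)\rceil\le2T/K$ indices. Multiplying by its indicator and telescoping gives

$$
\sum_j\mathbb E[\mathbf1_{t_j<T}\mathcal M_j]\lesssim\Delta F_0+\frac TK\Big(\frac{\Omega^2}K+\frac{R_K}{L_\phi}\Big).
$$

The length $\ell_j$ is independent of the past and has mean at most $5K$. Therefore

$$
\sum_{t<T}\mathbb E\mathcal M(\phi^t,H^t)\le\sum_j\mathbb E[\mathbf1_{t_j<T}\ell_j\mathcal M_j]\le5K\sum_j\mathbb E[\mathbf1_{t_j<T}\mathcal M_j].
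$$

This proves (5). When $K$ is of order $\sqrt T$, we have $R_K=\mathcal O(T^{-3/2})$, which proves the last assertion. ∎

## B Analysis of the Lower Bounds

### B.1 Notation

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$, and vanishes outside $(-2,2)$. Put

$$
\Psi(t)=\int_0^t\psi,\qquad \psi_+(t)=(1-\psi(t))\mathbf1_{t>0}.
$$

Let $J\ge2$, and let $n$ be a positive multiple of eight. A point $x\in\mathbb R^{Jn}$ has blocks $b\in[J]$ with coordinates $j\in[n]$. Set $P_0^+=1$, $P_0^-=0$, and

$$
a_b=\operatorname{av}_j\Psi(x_{bj}),\qquad
P_b^\pm=\psi_+\big(8\operatorname{av}_j\psi_+(\pm x_{bj})\big),\qquad
\gamma_b=P_{b-1}^++P_{b-1}^-.
$$

The smooth chain is

$$
M(x)=\sum_{b=1}^J\big[P_{b-1}^+(a_b+2)+P_{b-1}^-(a_b-2)\big].
$$

For small $\alpha\in(0,1/2)$, define

$$
\beta_{bj}=\psi(x_{bj}/\alpha^j),\qquad
B_{bj}=\alpha^j\Psi(x_{bj}/\alpha^j),\qquad
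\omega_b=\gamma_b\prod_{b'=b}^J(1-P_{b'}^+)(1-P_{b'}^-),
$$

$$
Q_0=-\sum_b\omega_b\operatorname{av}_jB_{bj},\qquad
Q_{bj}=\omega_bB_{bj}\prod_{l<j}(1-\beta_{bl}).
$$

Divide each block into $n/8$ *stages*. Each coordinate $j<n/8$ is its own stage, and the remaining coordinates form one stage. Number all stages consecutively from 1, block by block. Let $Q_s$ be the sum of the $Q_{bj}$ in stage $s$, and put

$$
f_\lambda=M+Q_0+\sum_{s\ge1}\lambda_sQ_s,\qquad f=f_{\mathbf1}.
$$

### B.2 Useful Lemmas

**Lemma 4** (Hard function). *There is an absolute $c_0\in(0,1]$ such that the following hold once $\alpha$ is small enough in terms of $J,n$.*

1. *We have $|f|\le4J+1$, $\|\nabla M\|\lesssim\sqrt{J/n}$ and $\|\nabla^2M\|\lesssim1/n$. Also $\|\nabla Q_0\|\le3$ and $\|\nabla\sum_s\lambda_sQ_s\|\le3\|\lambda\|_\infty$.*
2. *Suppose all coordinates after stage $s$ have modulus below $\alpha^n$. Setting the stages after $s+1$ to zero does not change $f_\lambda$. If $\lambda_{s+1}=0$, stage $s+1$ may be set to zero too.*
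3. *If the last block of $x$ lies in $[-1,1]^n$, there is a vector $u$ with $\|u\|\le1$ such that*
$$
\langle\nabla f(y),u\rangle\ge\frac1{4\sqrt n},\qquad|\langle y,u\rangle|\le4n
\quad\text{whenever }\|y-x\|\le c_0\sqrt n.
$$

*Proof.* **(1)** The functions $a_b,P_b^\pm$ are bounded, with gradient norms $O(n^{-1/2})$ and Hessian norms $O(n^{-1})$. Each summand of $M$ has modulus at most four and involves at most two adjacent blocks. This gives the derivative bounds on $M$ and $|M|\le4J$. The $Q$ terms tend to zero uniformly with $\alpha$.

Let $\Pi_b=\prod_{b'\ge b}(1-P_{b'}^+)(1-P_{b'}^-)$. Then $\Pi_b-\Pi_{b-1}\ge\Pi_b\gamma_b/2=\omega_b/2$, so $\sum_b\omega_b\le2$.

Put $\pi_{bj}=\beta_{bj}\prod_{l<j}(1-\beta_{bl})$. These numbers are nonnegative, and

$$
\operatorname{av}_j\beta_{bj}\le\sum_j\pi_{bj}=1-\prod_j(1-\beta_{bj})\le1. \tag{14}
$$

Uniformly in $x$, as $\alpha\to0$,

$$
\partial_{bj}Q_0=-\omega_b\beta_{bj}/n+o(1),\qquad
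\nabla Q_{bj}=\omega_b\pi_{bj}e_{bj}+o(1). \tag{15}
$$

Indeed, every other term multiplies $B_{bj}=O(\alpha^j)$ by a bounded derivative of $\omega_b$ or by a derivative of size $O(\alpha^{-l})$ with $l<j$. The last two gradient bounds follow from (14)–(15).

**(2)** Let stage $s+1$ start at $(b,j)$, so $j\le n/8$. Fewer than $n/8$ coordinates of block $b$ can exceed one in modulus. Thus $P_{b'}^\pm=0$ for all $b'\ge b$. It follows that $\omega_b=\gamma_b$ and that $\gamma_{b'}=\omega_{b'}=0$ for $b'>b$.

Blocks $b$ and later now enter $M+Q_0$ only through

$$
\gamma_b\operatorname{av}_l\big(\Psi(x_{bl})-B_{bl}\big).
$$

Coordinates of modulus below $\alpha^n$ contribute zero to this expression. Also $\beta_{bj}=1$, so $Q_{bl}=0$ for $l>j$. Hence $f_\lambda$ is a function of the first $s$ stages plus $\lambda_{s+1}Q_{bj}$, and $Q_{bj}$ involves no later stage.

**(3)** Let $b$ be the first block with $\operatorname{av}_j\psi(x_{bj})>1/2$. Since $\psi(t)+\psi_+(t)+\psi_+(-t)=1$, one of $P_{b-1}^\pm$ equals one. Thus $\gamma_b\ge1$.

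Every summand of $M$ is nondecreasing in every coordinate, so $\partial_{bj}M(x)\ge\psi(x_{bj})/n$. Take

$$
u=n^{-1/2}\sum_{j:\,|x_{bj}|\le2+\sqrt n}e_{bj}.
$$

Then $\langle\nabla M(x),u\rangle\ge1/(2\sqrt n)$. For small absolute $c_0$, the Hessian bound keeps this derivative above $1/(3\sqrt n)$ throughout the stated ball.

On that ball, the coordinates of block $b$ omitted from $u$ have $\beta_{bj}=\pi_{bj}=0$. Equations (14)–(15) give $\langle\nabla(f-M)(y),u\rangle\ge-o(1)$. Finally, $|\langle y,u\rangle|\le\sqrt n(2+2\sqrt n)\le4n$. ∎

To allow unbounded queries, put $\Gamma=1+\sup\|\nabla f\|$. For a matrix $U\in\mathbb R^{d\times Jn}$ with orthonormal columns, define

$$
\hat f_\lambda(z)=\psi(\|z\|/R)f_\lambda(U^\top z)+4\Gamma\sqrt{R^2+\|z\|^2},\qquad\hat f=\hat f_{\mathbf1}.
$$

**Lemma 5** (Embedding). *For $R$ large enough, independently of $d$ and $U$, the following hold with an absolute $C_0$.*

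1. *The gap $\hat f(0)-\inf\hat f$ is at most $9J$.*
2. *Each $\hat f_\lambda$ is the sum of a $(C_0/n)$-smooth function and a function with gradient norm at most $4(1+\|\lambda\|_\infty)$. Moreover, $\|\nabla\hat f_\lambda-\nabla\hat f_{\lambda'}\|\le4\|\lambda-\lambda'\|_\infty$.*
3. *If $\|z\|>R/2$, or the last block of $U^\top z$ lies in $[-1,1]^n$, then $\mathrm{dist}(0,\partial_{c_0\sqrt n}\hat f(z))\ge1/(5\sqrt n)$.*

*Proof.* The radial term is minimized at zero, and its Hessian has norm at most $4\Gamma/R$. The first two derivatives of the cutoff tend to zero uniformly as $R\to\infty$. Parts 1 and 2 therefore follow from Lemma 4(1).

For part 3, first suppose $\|z\|\le R/2$. The cutoff equals one on the ball in question. By Lemma 4(3), every gradient there has inner product at least $1/(4\sqrt n)-16\Gamma n/R$ with $Uu$.

If $\|z\|>R/2$, every gradient in the ball has inner product at least $4\Gamma/\sqrt5-(\Gamma-1)-o(1)\ge1$ with $z/\|z\|$. Both inequalities pass to closed convex hulls. ∎

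Suppose that each query returns $\nabla\hat f_\lambda$, where $\lambda$ depends only on the client and a fresh sample. We may pad the queries so that each sampled client uses its full budget.

Assign *levels* as follows. The global level starts at zero, and each sampled client begins a round at the global level. A query at level $s$ raises that client's level to $s+1$ exactly when stage $s+1$ exists and $\lambda_{s+1}\ne0$. The new global level is the largest client level.

**Lemma 6** (Discovery). *Let $U$ be uniformly random, and suppose the expected level after $T$ rounds is at most $(J-1)n/32$. For large enough $d$, chosen independently of the algorithm, the output satisfies the conclusion of Lemma 5(3) with probability at least $1/2$.*

*Proof.* Condition on all randomness except $U$. This fixes every level. Consider a modified run in which each answer uses $U$ with the columns beyond the client's updated level replaced by zero. Treat the output as one further query at the final global level.

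In this run, a query $z$ made at level $s$ depends only on the columns in the first $s$ stages. Given those columns, each later column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-Jn$. Thus

$$
\Pr\big(\|z\|\le2R,\ |\langle U_j,z\rangle|\ge\alpha^n\big)\le\frac{4R^2}{(d-Jn)\alpha^{2n}}.
$$

For large $d$, a union bound excludes all these events with probability at least $3/4$.

On that event the modified and true runs agree, by induction over the queries. For $\|z\|\le2R$, Lemma 4(2) holds on a neighborhood of the query, so the gradients agree. For $\|z\|>2R$, the answer does not involve $U$.

By Markov's inequality, the final level is at most $(J-1)n/8$ with probability at least $3/4$. When both events occur, Lemma 5(3) applies to the output. ∎

We also use the following published result.

**Lemma 7** (Arjevani et al., 2023, Theorem 3). *Let $L,\Delta,\sigma>0$ and $\varepsilon\le c\sqrt{L\Delta}$. There are a distribution over $L$-smooth functions $f$ with initial gap at most $\Delta$, and an unbiased oracle of variance at most $\sigma^2$, with the following property. Every randomized algorithm needs at least $cL\Delta\sigma^2/\varepsilon^4$ queries to achieve $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$.*

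### B.3 Detailed Proof

*Proof of Theorem 2.* Write $\Delta=\Delta F_0$, start at zero, and drop the subscript $\phi$. There are constantly many terms in $\underline\Omega^2$, so it suffices to treat each nonzero term separately.

**Scaling.** For $g>0$, use the sample losses $g\kappa\hat f_\lambda(\phi/\kappa)$, where

$$
\kappa=\frac{C_0g}{Ln},\qquad J=\Big\lfloor\frac{\Delta Ln}{9C_0g^2}\Big\rfloor.
$$

In each instance below, the average of $\lambda$ over clients and samples is $\mathbf1$. Each client's mean coefficients are at most three. By Lemma 5, the initial gap is at most $\Delta$, and Assumption 1 holds with jump size $32g$.

Suppose the level rises by at most $\Lambda$ per round in expectation. Choose the least multiple $n$ of eight with $(J-1)n\ge32\Lambda T$. For large $T$, we have $n\lesssim g\sqrt{\Lambda T/(L\Delta)}$.

On the event of Lemma 6, every radius up to $c_0\kappa\sqrt n$ gives a distance of at least $g/(5\sqrt n)$. Every larger radius $\rho$ has $L\rho\ge c_0C_0g/\sqrt n$. Therefore

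$$
\mathbb E\mathcal M\gtrsim\frac{g^2}{Ln}\gtrsim\sqrt{\frac{\Delta g^2}{L\Lambda T}}. \tag{16}
$$

Averaging over $U$ gives a fixed instance with this property.

**(i) Jump diversity.** Split the clients into groups of sizes $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$. The first has coefficient $N/N_1$ on odd stages and zero on even stages. The second has coefficient $N/N_2$ on even stages and zero on odd stages. Gradients are exact.

No client can advance twice in a round, so $\Lambda=1$. Also $\|\nabla F_i-\nabla F\|\le8g$. The choice $g=\zeta/64$ satisfies all assumptions and gives the term $\zeta^2$ in (16).

**(ii) Common jumps.** Use $\lambda=\mathbf1$ and $g=G/32$. Here $\Lambda=2\tau$, which gives the term $G^2/\tau$.

**(iii) Noisy local steps.** Put $\ell=\log(3m)$ and $p=\min\{1,\ell/(2\tau)\}$. Use $\lambda=(\xi/p)\mathbf1$ with $\xi\sim\mathrm{Bernoulli}(p)$, and take

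$$
g=\tfrac1{32}\min\big\{G,\ \sigma\sqrt{\ell/(2\tau)}\big\}.
$$

The variance is at most $16g^2(1-p)/p\le\sigma^2$. A round's progress is at most the maximum of $m$ variables $Z_i\sim\mathrm{Binomial}(2\tau,p)$. Jensen's inequality gives

$$
\mathbb E\max_iZ_i\le\log\big(m\,\mathbb Ee^{Z_1}\big)\le\log m+(e-1)\ell\le3\ell.
$$

Thus (16) gives the term $\min\{G^2/\ell,\sigma^2/\tau\}$.

**(iv) Total shared noise.** Give all clients the same function from Lemma 7. They make at most $2m\tau T$ queries in total. Together with (2), this gives the term $\sigma^2/(m\tau)$.

**(v) Personal parameters.** Let $Q=\lceil2rT\tau_h\rceil$. Apply either Lemma 7 or construction (ii) with one query per round, using the personal constants. This gives a distribution over functions $f$ on which every $Q$-query algorithm has

$$
\frac{\mathbb E\mathcal G_{L_h}(f,\hat h)}{L_h}\gtrsim\sqrt{\frac{\Delta(G_h^2+\sigma_h^2)}{L_hQ}}.
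$$

Give the clients independent draws, with $F_i(\phi,h_i)=f_i(h_i)$. Condition on the sampled sets of clients. At least half the clients are visited at most $2rT$ times. For each such client, simulating all the others produces a $Q$-query algorithm for its function. Averaging over clients and multiplying by $r$ gives the first term of (6). ∎

*Proof of Corollary 1.* Put $V=\bar\delta^2+G^2/\tau_\phi$. For the upper bound, apply Theorem 1 with

$$
G_\phi=2G,\quad\sigma_\phi=G,\quad\delta=\bar\delta,\quad\zeta=2\bar\delta,\quad L_\phi=\varepsilon/\rho.
$$

Take $K=\lceil CV/\varepsilon^2\rceil$ and $T=\lceil CK\Delta F_0/(\rho\varepsilon)\rceil$, with $C$ large. Since $R_K=o(\varepsilon^2)$, a uniformly chosen iterate has $\mathbb E\mathcal G_{\varepsilon/\rho}\le\varepsilon^2/4$ for small $\varepsilon$. Markov's inequality gives the required success probability.

For the lower bound, use construction (i) with $g=c\bar\delta$ when $\bar\delta>0$, and construction (ii) with $g=cG$. Choose a multiple of eight $n\asymp g^2/\varepsilon^2$ with $g/(5\sqrt n)>\varepsilon$, and set

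$$
\kappa=\frac{\rho}{c_0\sqrt n},\qquad J=\Big\lfloor\frac{\Delta F_0}{9g\kappa}\Big\rfloor\asymp\frac{\Delta F_0}{\rho\varepsilon}.
$$

For small $\varepsilon$ we have $2\le J\le n$. By Lemma 4(1), $\Gamma$ is then bounded by an absolute constant, and all client gradients have norm $O(g)$. Both instances therefore belong to the stated class when $c$ is small.

By Lemma 6, the output fails to be $(\rho,\varepsilon)$-stationary with probability at least $1/2$ whenever $T\le(J-1)n/(32\Lambda)$. Substituting $\Lambda=1$ and $\Lambda=2\tau_\phi$ proves the two terms. ∎

## References

- *pFedSAM: Secure Federated Learning Against Backdoor Attacks via Personalized Sharpness-Aware Minimization.* Manuscript.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
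- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409, 2023.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
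- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- K. Pillutla et al. Federated learning with partial model personalization. *ICML*, 2022.
- E. Sahinoglu, S. Shahrampour. An online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization. *ICML*, 2024.
- D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
- B. H. Zhang et al. Expected variational inequalities. *ICML*, 2025.
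- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
- Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.
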